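# Sharp convergence rates of a hybrid conjugate gradient method on quadratics with overshooting and undershooting Wolfe steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the hybrid conjugate gradient method of Kaelo, Mtagulwa and Thuto, the denominator of the update coefficient grows when the line search passes the minimizer along the line, but does not react when the search stops short. We determine what each kind of error costs on strictly convex quadratics with condition number at most $\kappa$, under the strong Wolfe conditions with parameter $0<\sigma\le 1/10$. If no step stops short, the asymptotic number of iterations per digit, in the worst case over all dimensions, has exact order $\sqrt\kappa+\sigma^{1/3}\kappa$. If steps may stop short, it has order $\kappa$ however small $\sigma$ is, and the worst-case reduction factor of the objective tends to $(\kappa-1)^2/(\kappa^2+6\kappa+1)$ as $\sigma\to0$. A change in the denominator gives the first rate for all strong Wolfe steps.

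**Keywords** Conjugate gradient method · Strong Wolfe conditions · Powell restart · Worst-case convergence rate

**Mathematics Subject Classification** 90C30 · 65K05 · 65F10

## 1 Introduction

Nonlinear conjugate gradient methods treat the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

where $f$ is smooth, by iterations of the form

$$x_{k+1}=x_k+\alpha_kd_k. \tag{2}$$

The direction $d_k$ is a combination of $g_k=\nabla f(x_k)$ and $d_{k-1}$. The step size is commonly required to satisfy the strong Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|, \tag{3}$$

with $0<\delta<\sigma<1$. We say that a step *overshoots* if $g_{k+1}^Td_k>0$ and *undershoots* if $g_{k+1}^Td_k<0$.

On a quadratic with condition number $\kappa$ and with exact steps, these methods need $O(\sqrt\kappa)$ iterations per digit, against $O(\kappa)$ for steepest descent. Less is known away from this ideal case. Crowder and Wolfe [3] showed that a nonstandard first direction can make convergence on a quadratic merely linear. Powell [16] proved that linear convergence is then the only alternative to termination. Lenard [11] gave conditions under which restarted methods keep $n$-step quadratic convergence with inaccurate searches.

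More recently, Das Gupta et al. [4] found strongly convex examples on which the Fletcher–Reeves and Polak–Ribière–Polyak methods with exact steps do no better than steepest descent. Kuruzov et al. [10] gave a slow example for exact minimization over the plane spanned by the gradient and the last step. In it, a nonquadratic perturbation sends the iterates onto a self-similar orbit of a quadratic with two eigenvalues. Karimi and Vavasis [9] secure acceleration by adding accelerated gradient steps. These results do not say how the worst-case rate depends on $\sigma$.

Kaelo, Mtagulwa and Thuto [8] proposed a hybrid method, called PKT, and proved that $\liminf\|g_k\|=0$ under (3). Their coefficient has the denominator

$$\max\{d_{k-1}^Ty_{k-1},\,-g_{k-1}^Td_{k-1}\},\qquad y_{k-1}=g_k-g_{k-1}.$$

The first entry is selected after an overshoot and the second after an undershoot. This suggests a question: *does it matter on which side the line search errs, and how accurate must it be for PKT to keep the rate of linear conjugate gradients?*

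We answer this question for quadratics and $0<\sigma\le1/10$. Write the worst-case asymptotic reduction factor of $f-\min f$ per iteration as $1-1/\tau$; the precise definition is (12) below. If no step undershoots, then

$$\tau\asymp\sqrt\kappa+\sigma^{1/3}\kappa, \tag{4}$$

with absolute constants. The order $\sqrt\kappa$ is therefore kept exactly when $\sigma=O(\kappa^{-3/2})$. If undershooting is allowed, with or without overshooting, then

$$\tau_*\le\tau\le\tau_*+O(\sigma\kappa),\qquad \tau_*=\frac{\kappa^2+6\kappa+1}{8\kappa}. \tag{5}$$

For steepest descent with exact steps, $\tau=2\tau_*-1$. Arbitrarily small undershoots can thus leave PKT only about twice as fast as steepest descent.

Section 2 recalls the method and introduces a symmetric variant, for which (4) holds with errors of either sign. The upper bounds are proved in Sect. 3, together with a local extension to nonquadratic functions. The matching examples are constructed in Sects. 4 and 5, and Sect. 6 concludes.

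## 2 The hybrid method and its line search errors

The method of [8] uses the coefficient

$$\beta_k^{PKT}=\begin{cases}\dfrac{\|g_k\|^2-g_k^Tg_{k-1}}{\max\{d_{k-1}^Ty_{k-1},-g_{k-1}^Td_{k-1}\}},&0<g_k^Tg_{k-1}<\|g_k\|^2,\\[3mm] \dfrac{\|g_k\|^2}{\max\{d_{k-1}^Ty_{k-1},-g_{k-1}^Td_{k-1}\}},&\text{otherwise,}\end{cases} \tag{6}$$

and the direction

$$d_k=\begin{cases}-g_k,&k=0\text{ or }|g_k^Tg_{k-1}|\ge0.2\|g_k\|^2,\\ -\Big(1+\beta_k^{PKT}\dfrac{d_{k-1}^Tg_k}{\|g_k\|^2}\Big)g_k+\beta_k^{PKT}d_{k-1},&\text{otherwise.}\end{cases} \tag{7}$$

The restart test in (7) is due to Powell [17], and the form of the second line to Zhang et al. [20].

**Algorithm 1** (PKT with zero stopping tolerance)

1. Choose $x_0$, and set $d_0=-g_0$ and $k=0$.
2. If $g_k=0$, stop.
3. Take any $\alpha_k>0$ satisfying (3) and form $x_{k+1}$ by (2).
4. Form $d_{k+1}$ by (6) and (7), increase $k$, and return to step 2.

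Put $a^+=\max\{a,0\}$ and

$$\gamma_k=\|g_k\|^2,\qquad v_k=\frac{d_k}{\gamma_k},\qquad \eta_k=g_{k+1}^Tv_k,\qquad r_k=\frac{g_{k+1}^Tg_k}{\gamma_{k+1}}. \tag{8}$$

By (7), $g_k^Tv_k=-1$. The second condition in (3) is thus $|\eta_k|\le\sigma$, and the denominator of $\beta_{k+1}^{PKT}$ is $\gamma_k(1+\eta_k^+)$. Hence (6) and (7) become

$$v_{k+1}=\theta_kv_k-s_k\frac{g_{k+1}}{\gamma_{k+1}},\qquad s_k=1+\theta_k\eta_k, \tag{9}$$

where

$$\theta_k=\frac{1-r_k^+}{1+\eta_k^+}\quad\text{if }|r_k|<\tfrac15,\qquad \theta_k=0\quad\text{otherwise.} \tag{10}$$

In particular,

$$\|v_{k+1}\|^2=\theta_k^2\|v_k\|^2+\frac{1-\theta_k^2\eta_k^2}{\gamma_{k+1}}. \tag{11}$$

The *symmetric variant* uses the denominator $\|g_{k-1}\|^2+|g_k^Td_{k-1}|$ in (6), so that $|\eta_k|$ replaces $\eta_k^+$ in (10). Denominators of this kind appear in Wei et al. [19]. The variant agrees with PKT when no step undershoots.

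Let $\kappa>1$ and let $I\subset[-\sigma,\sigma]$ be an interval. Let $\mathcal E_k(\kappa,I)$ be the supremum of $(f(x_k)-\min f)/(f(x_0)-\min f)$ over all dimensions, all strictly convex quadratics with condition number at most $\kappa$, all nonoptimal $x_0$, and all runs of Algorithm 1 with every $\eta_j\in I$. The ratio is taken to be zero after termination. Define $\tau(\kappa,I)$ by

$$\limsup_{k\to\infty}\mathcal E_k(\kappa,I)^{1/k}=1-\frac1{\tau(\kappa,I)}. \tag{12}$$

## 3 Upper bounds for the convergence rate

The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants. The method is invariant under translation and under positive scaling of $f$, so the first assumption below loses no generality among quadratics.

**Assumption 3.1** The objective is $f(x)=\frac12x^TAx$, where $A$ is symmetric with spectrum in $[1,\kappa]$.

**Assumption 3.2** The line search parameters satisfy $0<\delta<\sigma\le1/10$.

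We may suppose that the gradients under consideration are nonzero. Put $\omega_k=1+\eta_k$, $t_k=1/(v_k^TAv_k)$ and $e_k=2f(x_k)$. Then

$$x_{k+1}=x_k+\omega_kt_kv_k,\qquad e_{k+1}=e_k-(1-\eta_k^2)t_k,\qquad e_k\le\gamma_k,\qquad t_k\|v_k\|^2\le1. \tag{13}$$

Since $f(x_{k+1})-f(x_k)=(1-\omega_k/2)\alpha_kg_k^Td_k$, every step with $|\eta_k|\le\sigma$ satisfies both conditions in (3). We also write

$$a_k=\frac{g_k^TAg_k}{\gamma_k},\qquad b_k=\frac{\gamma_{k+1}}{t_k},\qquad D_k=\frac{\gamma_k}{t_k},\qquad c_k=g_k^TAv_k+D_k,\qquad u_k=\frac{e_k}{t_k}.$$

From (13),

$$r_kb_k=\omega_kc_k-\eta_kD_k,\qquad u_k-1\le\frac{e_{k+1}}{t_k}\le b_k. \tag{14}$$

A *cycle* is a block of consecutive steps that begins at $k=0$ or at a restart, and ends at the first step with $\theta_k=0$.

**Lemma 3.1** *Under Assumptions 3.1 and 3.2, the following hold for PKT and for its symmetric variant.*

1. *For every $k$, $D_k\le C\kappa$ and $r_k^+b_k\le C\sigma\kappa$.*
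2. *If $\theta_k\neq0$, then $b_k\le3\kappa$ and $D_{k+1}+b_k\le a_{k+1}+C\sigma\kappa$.*
3. *If step $k$ ends a cycle of length $\ell$, then $b_k\le C\ell\sigma\kappa$.*

*Proof* We drop the index $k$ and mark the index $k+1$ by a prime. Suppose first that $\theta\ne0$. Then

$$\gamma+\tfrac35\gamma'\le\|y\|^2=\omega^2t^2\|Av\|^2\le\omega^2\kappa t.$$

Hence $D\le2\kappa$ and $b\le3\kappa$. By (14), $c=O(\kappa)$ and $rb=c+O(\sigma\kappa)$. Substituting (9) and using $g'^TAv=b(1-r)/\omega$ gives

$$c'=\theta^2b+\theta(1-2s)\frac{b(1-r)}\omega+s(s-1)a',\qquad D'=\theta^2b-2\theta s\frac{b(1-r)}\omega+s^2a'. \tag{15}$$

Here $\theta=1-r^++O(\sigma)$, and both $s$ and $\omega$ are $1+O(\sigma)$. Considering the two signs of $r$ separately, we obtain

$$c'=\min\{c,0\}+O(\sigma\kappa),\qquad D'+b\le a'+2r^+b+O(\sigma\kappa). \tag{16}$$

At the start of a cycle $c=0$, so (16) gives $c\le C\sigma\kappa$ at every step. The Cauchy–Schwarz inequality gives $D\le c+\sqrt{\kappa D}$, and hence $D\le C\kappa$. Part 1 now follows from (14), and part 2 from (16).

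At the last step of a cycle of length $\ell$, (16) gives $|c|\le C\ell\sigma\kappa$. Since $|r|\ge1/5$ there, (14) proves part 3. □

**Theorem 3.1** *Under Assumption 3.2, $\tau(\kappa,[-\sigma,\sigma])\le\tau_*+C\sigma\kappa$.*

*Proof* The Kantorovich inequality states that $a_ke_k/\gamma_k\le(\kappa+1)^2/(4\kappa)=2\tau_*-1$. Multiply the second inequality of Lemma 3.1(2) by $e_{k+1}/\gamma_{k+1}\le1$ and use (14). This gives

$$u_k+u_{k+1}\le2\tau_*+C\sigma\kappa\qquad\text{if }\theta_k\ne0.$$

Group the steps of each cycle into consecutive pairs. In a cycle of odd length $\ell$, the last step is unpaired, and it satisfies $u_k\le1+b_k\le\tau_*+C\ell\sigma\kappa$. An unfinished cycle has at most one unpaired step, which satisfies $u_k\le D_k\le C\kappa$. The mean $\bar u$ of $u_0,\dots,u_{k-1}$ is therefore at most $\tau_*+C\sigma\kappa+C\kappa/k$.

By the inequalities between the geometric, arithmetic and harmonic means,

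$$\frac{e_k}{e_0}\le\prod_{j<k}\Big(1-\frac{1-\sigma^2}{u_j}\Big)\le\Big(1-\frac{1-\sigma^2}{\bar u}\Big)^k.$$

Since $\tau_*\le\kappa$, the result follows. □

The next lemma is where the sign of the error matters.

**Lemma 3.2** *Let Assumptions 3.1 and 3.2 hold, and put $J_k=e_k\|v_k\|^2+x_k^Tv_k$. If $\theta_k\le1/(1+|\eta_k|)$, then*

$$J_{k+1}-2\le\theta_k(J_k-2). \tag{17}$$

*Moreover, $J_k\le2$ implies $e_k\|v_k\|^2\le4$.*

*Proof* By (13), $e'\|v\|^2+x'^Tv=J+\eta\omega t\|v\|^2$. Together with (9) and (11), this yields

$$J'=\theta\Big(J+\eta\omega t\|v\|^2-\eta s\frac{e'}{\gamma'}\Big)-\theta(1-\theta)e'\|v\|^2\le\theta(J+2|\eta|),$$

which implies (17). If $J\le2$, then $e\|v\|^2\le2+\|x\|\|v\|\le2+\sqrt{e\|v\|^2}$, which gives the last claim. □

**Lemma 3.3** *In the setting of Lemma 3.1, suppose that $e_j\|v_j\|^2\le4$ for all $j$. If $m\ge1$ is an integer with $m^3\sigma\le1$, then*

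$$e_k\ge\Big(1+\frac{m^2}{C\kappa}\Big)e_{k+2m}\qquad\text{for all }k.$$

*Proof* Let $C_1$ be a constant for which Lemma 3.1 holds, and consider the indices $k\le j<k+2m$. If one of them has $b_j\le4C_1m\sigma\kappa$, then

$$e_j-e_{j+1}\ge\frac{0.99\,\gamma_{j+1}}{b_j}\ge\frac{0.99\,m^2}{4C_1\kappa}\,e_{k+2m},$$

and we are done.

Otherwise, Lemma 3.1 shows that $r_j^+\le1/(4m)$ for all these indices, and that any two of them with $\theta_j=0$ are more than $m$ apart. So there is a set $\mathcal B$ of $m$ consecutive indices with $\theta_j\ne0$, and

$$\prod_{j\in\mathcal B}\theta_j\ge\Big(1-\frac1{4m}\Big)^m(1+\sigma)^{-m}>\frac14.$$

Let $l=1+\max\mathcal B$. Using (11), the bound $\gamma_{j+1}\le3\kappa t_j$ and the Cauchy–Schwarz inequality, we find

$$\frac4{e_{k+2m}}\ge\|v_l\|^2\ge\frac1{50\kappa}\sum_{j\in\mathcal B}\frac1{t_j}\ge\frac{m^2}{50\kappa\sum_{j\in\mathcal B}t_j}\ge\frac{0.99\,m^2}{50\kappa(e_k-e_{k+2m})}.$$

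This proves the lemma. □

**Theorem 3.2** *Let Assumptions 3.1 and 3.2 hold. Consider PKT with $0\le\eta_k\le\sigma$ for all $k$, or the symmetric variant with arbitrary strong Wolfe steps. Then*

$$f(x_k)\le2\exp\Big(-\frac{k}{C(\sqrt\kappa+\sigma^{1/3}\kappa)}\Big)f(x_0)\qquad\text{for all }k.$$

*Proof* In both cases $\theta_k\le1/(1+|\eta_k|)$. Since $J_0=0$, Lemma 3.2 gives $e_k\|v_k\|^2\le4$ for all $k$. Apply Lemma 3.3 repeatedly with $m=\lfloor\min\{\sqrt\kappa,\sigma^{-1/3}\}\rfloor$, noting that $m^2\le\kappa$ and $\kappa/m\le2(\sqrt\kappa+\sigma^{1/3}\kappa)$. □

Under persistent overshooting, (17) also erases the effect of early iterations. This gives a local result beyond quadratics.

**Theorem 3.3** *Let Assumption 3.2 hold. Suppose that PKT generates an infinite sequence converging to a stationary point $x^*$, that $f$ is $C^2$ near $x^*$, and that $\nabla^2f(x^*)$ is positive definite with condition number at most $\kappa$. If $\liminf\eta_k>0$, then*

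$$\limsup_{k\to\infty}\,(f(x_k)-f(x^*))^{1/k}\le\exp\Big(-\frac1{C(\sqrt\kappa+\sigma^{1/3}\kappa)}\Big).$$

*Proof* Normalize so that $x^*=0$, $f(0)=0$ and $A=\nabla^2f(0)$ has spectrum in $[1,\kappa]$. For large $k$ we have $\eta_k\ge\sigma_0>0$, and the mean Hessian $A_k$ along step $k$ has spectrum in $[\frac12,2\kappa]$. Since $y_k=\omega_kA_kv_k/(v_k^TA_kv_k)$, we get $\|y_k\|^2\|v_k\|^2\le5\kappa$.

If $\theta_k\neq0$, then $\frac35\gamma_{k+1}\le\|y_k\|^2$. Hence (8) and (11) give, for large $k$,

$$1\le\gamma_k\|v_k\|^2\le10\kappa,\qquad \sigma_0^2\le\gamma_{k+1}\|v_k\|^2\le30\kappa.$$

In particular, $\gamma_{k+1}/\gamma_k$ is bounded above and away from zero.

Take any $k_i\to\infty$. Along a subsequence, $x_{k_i+j}/\|g_{k_i}\|$, $\|g_{k_i}\|v_{k_i+j}$ and $\theta_{k_i+j}$ converge for every $j\in\mathbb Z$. The limit is a doubly infinite run on $\frac12x^TAx$, except that either branch of (10) may occur when $|r_j|=1/5$. The proofs of Lemmas 3.1–3.3 apply to such runs unchanged.

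In the limit run $J_j$ is bounded and $\theta_j\le1/(1+\sigma_0)$. Iterating (17) from the remote past gives $J_j\le2$. Since the sequence $k_i$ was arbitrary, Lemma 3.3 yields $\liminf f(x_k)/f(x_{k+2m})\ge1+m^2/(C\kappa)$, with $m$ as in Theorem 3.2. The claim follows. □

## 4 Worst-case examples with overshooting steps

We now show that the exponent $1/3$ is exact. We build a quadratic on which overshoots of size about $m^{-3}$ trigger the restart test every $m+1$ steps, each cycle multiplying every component of the gradient by $\pm\rho$. Cycles of this form are familiar from Forsythe's study [5] of restarts at fixed intervals. Here the errors themselves must cause the restart. We prescribe the residual polynomials first and recover the quadratic from them.

Fix an integer $m\ge3$ and a number $\rho\in[0.99,1)$, and put

$$L=10^4,\qquad\Gamma=Lm,\qquad\varepsilon=\frac1{5(m+1)\Gamma^2}.$$

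Define polynomials in $z$ by $p_0=1$, $q_0=-1$ and

$$p_{k+1}=p_k+h_kzq_k\quad(0\le k\le m),\qquad q_k=q_{k-1}-\nu_kp_k\quad(1\le k\le m), \tag{18}$$

where

$$h_0=\frac\Gamma2,\qquad h_k=\Gamma,\quad\nu_k=\frac1\Gamma\quad(1\le k<m),\qquad h_m=\Gamma^2,\quad\nu_m=\frac1{2\Gamma}.$$

Both $p_k$ and $q_k$ have degree $k$. Write $R=p_{m+1}$. We also need the backward recurrence

$$P_m=1,\qquad Q_{m+1}=0,\qquad Q_k=Q_{k+1}+h_kzP_k,\qquad P_{k-1}=P_k-\nu_kQ_k. \tag{19}$$

It gives $R=P_kp_k+Q_kq_k$ for $0\le k\le m$, and in particular $R=P_0-Q_0$. Finally, set

$$E=P_0Q_0-\sum_{k=0}^{m-1}P_kQ_{k+1}.$$

**Lemma 4.1** *The equation $R(z)^2=\rho^2$ has $2m+2$ simple roots, all in $[(1-\rho)/(2\Gamma^2),\,5]$. At each of them,*

$$p_mR'<0,\qquad p_mQ_0\ge0.99\,\Gamma^2z,\qquad\varepsilon|p_mE|\le0.86\,\Gamma^2z, \tag{20}$$

*where $R'$ is the derivative of $R$.*

*Proof* For $z=4\sin^2(\varphi/2)\in[0,4]$, define the polynomials

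$$F_k=\frac{\cos((k-\frac12)\varphi)}{\cos(\varphi/2)},\qquad S_k=\sqrt z\,\sin((k-\tfrac12)\varphi).$$

Away from the ends, (18) and (19) reduce to the recurrence $X_{k+1}+X_{k-1}=2X_k\cos\varphi$. Matching the initial values gives, for $1\le k\le m$,

$$p_k=P_{m-k}=F_k-\Gamma S_k,\qquad Q_k=\Gamma^2z\cos((m-k)\varphi)+\Gamma z\,\frac{\sin((m-k)\varphi)}{\sin\varphi},$$

and $Q_0=\Gamma^2z(1-z/4)F_m+\Gamma S_m$. Since $z(1-z/4)F_m^2+S_m^2=z$, we obtain the polynomial identities

$$R=\big(1-\Gamma^2z(1-z/4)\big)F_m-2\Gamma S_m,\qquad p_mQ_0=\Gamma^2z+\Gamma RS_m. \tag{21}$$

We first locate the roots. Let $z_0=0$, so that $R(z_0)=1$. For $1\le j\le m$, let $z_j$ correspond to $\varphi=(2j-1)\pi/(2m-1)$. Then $\sqrt{z_j}\ge1/m$, and

$$R(z_j)=(-1)^j\,2\Gamma\sqrt{z_j}\quad(1\le j<m),\qquad R(z_m)=(-1)^m(4\Gamma-2m+1).$$

Let $z_{m+1}=2+2\cosh y<5$, where $y=1/(10m)$. Taking $\varphi=\pi+iy$ in (21) gives

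$$(-1)^{m+1}R(z_{m+1})\ge\Gamma\sqrt{z_{m+1}}\,\cosh((m-\tfrac12)y)\,\big[\Gamma\sinh y\,\tanh((m-\tfrac12)y)-2\big]>1.$$

Since $\deg R=m+1$, each value in $(-1,1)$ is attained exactly once in each interval $(z_j,z_{j+1})$, with nonzero derivative, and nowhere else.

The zeros of $R$ are therefore positive, so $R(z)\ge1-|R'(0)|z$ up to the first zero. Also

$$|R'(0)|=\sum_{k=0}^mh_k|q_k(0)|\le\Gamma^2(1+1/L)^2\le2\Gamma^2.$$

This proves the assertion about the roots.

On $[0,4]$ we have $|F_k|\le2m$ and $|S_k|\le\min\{2,mz\}$. Hence, for $0\le k\le m$,

$$|p_k|,\ |P_k|\le2\Gamma(1+1/L),\qquad|Q_k|\le\Gamma^2z(1+1/L).$$

It follows that $|\Gamma S_m/z|\le\Gamma^2/L$ and $\varepsilon|p_mE/z|\le0.81\,\Gamma^2$ on $[0,4]$. Both $S_m/z$ and $p_mE/z$ are polynomials of degree at most $3m$. By the extremal property of Chebyshev polynomials, the maximum modulus of such a polynomial on $[0,z_{m+1}]$ is at most $\cosh(3my)<1.05$ times its maximum modulus on $[0,4]$. With (21), this proves the last two inequalities in (20) on the whole set $\{|R|\le\rho\}$.

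In particular, $p_mR'$ does not vanish on this set. Each component of the set contains a zero of $R$. At that zero $p_mR'<0$, by the Christoffel–Darboux identity

$$p_m'R-p_mR'=h_m\Big(1+\sum_{k=1}^m\nu_kp_k^2\Big).$$

This proves the first inequality in (20). □

Denote the roots in Lemma 4.1 by $\lambda_1,\dots,\lambda_{2m+2}$. The polynomials $p_kq_k$ and $p_{k+1}q_k$, $0\le k\le m$, have degrees $0,1,\dots,2m+1$. So there are unique real weights $w_i$ for which the functional $\Lambda(p)=\sum_iw_ip(\lambda_i)$ satisfies

$$\Lambda(p_kq_k)=-(1+k\varepsilon),\qquad\Lambda(p_{k+1}q_k)=\varepsilon\qquad(0\le k\le m). \tag{22}$$

Writing $\lambda$ for the variable on which $\Lambda$ acts, we get from (18)

$$\Lambda(1)=1,\qquad h_k\Lambda(\lambda q_k^2)=1+(k+1)\varepsilon,\qquad \nu_{k+1}\Lambda(p_{k+1}^2)=1+(k+2)\varepsilon, \tag{23}$$

the last identity for $k<m$.

**Lemma 4.2** *All the weights $w_i$ are positive.*

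*Proof* For $z\notin\{\lambda_i\}$, put $G(z)=\sum_iw_i/(\lambda_i-z)$ and

$$H_k=\Lambda\Big(\frac{zP_k^2p_k^2+2\lambda P_kQ_kp_kq_k+\lambda Q_k^2q_k^2}{\lambda-z}\Big).$$

Here $P_k,Q_k$ are evaluated at $z$, and $p_k,q_k$ at $\lambda$. Let $\widetilde H_k$ be the same expression with $p_k,Q_k$ replaced by $p_{k+1},Q_{k+1}$.

By (18) and (19), passing from $H_k$ to $\widetilde H_k$ changes the numerator by $(\lambda-z)h_k\lambda q_k^2P_k(Q_k+Q_{k+1})$. Passing from $\widetilde H_k$ to $H_{k+1}$ changes it by $-(\lambda-z)\nu_{k+1}p_{k+1}^2Q_{k+1}(P_k+P_{k+1})$. Thus, by (23),

$$\begin{aligned}\widetilde H_k-H_k&=(1+(k+1)\varepsilon)\,P_k(Q_k+Q_{k+1}),\\ H_{k+1}-\widetilde H_k&=-(1+(k+2)\varepsilon)\,Q_{k+1}(P_k+P_{k+1}).\end{aligned}$$

The end values are $H_0=zR^2G+Q_0^2-2P_0Q_0$ and $\widetilde H_m=z\rho^2G$. Summation gives

$$z(\rho^2-R^2)G=-RQ_0+\varepsilon E.$$

Let $z\to\lambda_i$ and multiply by $-p_m/R$. At $z=\lambda_i$ we find

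$$-2\lambda_i\,p_mR'\,w_i=p_mQ_0-\frac{\varepsilon p_mE}{R}.$$

By (20), the right-hand side is at least $(0.99-0.86/0.99)\Gamma^2\lambda_i>0$, and $-p_mR'>0$. □

**Lemma 4.3** *Let $f(x)=\frac12x^TAx$ with $A=\operatorname{diag}(\lambda_i)$, and let $g_0$ have components $\sqrt{w_i}$. If Assumption 3.2 holds and $\varepsilon\le\sigma$, then PKT has a run with $0<\eta_k\le\varepsilon$ for all $k$ and*

$$f(x_{j(m+1)})=\rho^{2j}f(x_0)\qquad(j\ge0).$$

*Proof* Put $\psi_k=\Lambda(p_kp_{k+1})/h_k$. For $k<m$, (18) gives

$$\frac{(p_{k+1}-p_k)q_{k+1}}{h_k}=\frac{(p_{k+2}-p_{k+1})q_k}{h_{k+1}}.$$

Applying $\Lambda$ and using (22), we obtain $\nu_{k+1}\psi_k-\varepsilon/h_k=\nu_{k+1}\psi_{k+1}$. Since $\psi_0=-\varepsilon/h_0$,

$$0>\psi_0>\psi_1>\dots>\psi_m=-(m+2+2/\Gamma)\varepsilon.$$

We claim that the steps can be chosen so that

$$g_k=p_k(A)g_0,\qquad v_k=\frac{q_k(A)g_0}{1+k\varepsilon}\qquad(0\le k\le m).$$

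This holds for $k=0$. If it holds for $k$, take $x_{k+1}=x_k+h_kq_k(A)g_0$. Then $g_{k+1}=p_{k+1}(A)g_0$ and $\eta_k=\varepsilon/(1+k\varepsilon)$. For $k<m$, (23) gives

$$r_k=\frac{h_k\nu_{k+1}\psi_k}{1+(k+2)\varepsilon}\in\big(-\tfrac15,0\big),\qquad\text{so}\qquad\theta_k=\frac{1+k\varepsilon}{1+(k+1)\varepsilon}.$$

By (9), $v_{k+1}$ is the unique vector in $\theta_kv_k+\mathbb Rg_{k+1}$ whose inner product with $g_{k+1}$ is $-1$. By (18) and (22), the claimed vector has these properties. This proves the claim.

At step $m$, each component of $g_{m+1}=R(A)g_0$ is $\pm\rho$ times the corresponding component of $g_0$. Hence $r_m=\Gamma^2\psi_m/\rho^2<-1/5$, and the method restarts. The method commutes with scaling of $x$ and with sign changes of coordinates, so the cycle can be repeated indefinitely. □

**Theorem 4.1** *Under Assumption 3.2, for every $\kappa>1$,*

$$C^{-1}(\sqrt\kappa+\sigma^{1/3}\kappa)\le\tau(\kappa,[0,\sigma])\le C(\sqrt\kappa+\sigma^{1/3}\kappa).$$

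*For the symmetric variant, the same bounds hold with $[-\sigma,\sigma]$ in place of $[0,\sigma]$.*

*Proof* The upper bounds follow from Theorem 3.2. The two methods agree when no step undershoots, so it remains to prove the lower bound for PKT.

With exact steps PKT is the linear conjugate gradient method. For each $k$, that method attains the Chebyshev bound $e_k/e_0=T_k\big(\frac{\kappa+1}{\kappa-1}\big)^{-2}$ on a suitable quadratic with condition number $\kappa$ (see [6]). Therefore $\tau(\kappa,[0,\sigma])\ge\sqrt\kappa/4$.

Take $m=\lceil\sigma^{-1/3}\rceil$, so that $\varepsilon\le\sigma$. If $\kappa<1000\,\Gamma^2$, then $\sigma^{1/3}\kappa\le C\sqrt\kappa$ and the previous bound suffices. Otherwise take $\rho=1-10\Gamma^2/\kappa$. By Lemma 4.1, the matrix in Lemma 4.3 has condition number at most $\kappa$. Hence

$$\frac1{\tau(\kappa,[0,\sigma])}\le1-\rho^{2/(m+1)}\le\frac{30\,\Gamma^2}{(m+1)\kappa}\le\frac{60L^2}{\sigma^{1/3}\kappa}.$$

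This completes the proof. □

## 5 Worst-case examples with undershooting steps

When $\eta_k\le0$ and $-1/5<r_k\le0$, formula (10) gives $\theta_k=1$. We show that such undamped steps preserve volume and can steer the method into a region where even exact steps are slow. Throughout this section $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, and Assumptions 3.1 and 3.2 hold.

A *state* is a pair $(g,v)$ with $g^Tv=-1$, where $(g,v)$ and $(\zeta g,v/\zeta)$ are identified for $\zeta>0$. By symplectic reduction [13], the states form a symplectic manifold $\mathcal M$ of dimension $2n-2$. Scale-invariant functions $H$ have the usual Hamiltonian fields $X_H=(\partial_vH,-\partial_gH)$ on $\mathcal M$.

An undamped step with $\eta=\omega-1$ is the map

$$\Phi_\omega(g,v)=(g',v'),\qquad g'=g+\omega\frac{Av}{v^TAv},\qquad v'=v-\omega\frac{g'}{\|g'\|^2}.$$

It is the time-$\omega$ flow of $\frac12\log v^TAv$ followed by that of $\frac12\log\|g\|^2$. For $0<\omega<1$ we have $g'^Tv=\omega-1\ne0$, so $\Phi_\omega$ is a symplectic diffeomorphism of $\mathcal M$ and preserves volume. Put

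$$c^\omega=\omega g^TAv+\|g\|^2v^TAv,\qquad b^\omega=\|g'\|^2v^TAv\ge(1-\omega)^2.$$

The step has $r=c^\omega/b^\omega$, and $c^1$ is the quantity $c$ of Sect. 3. We call the step *admissible* if $1-\sigma<\omega<1$ and $-1/5<r<0$. An admissible step is an undershooting step of PKT.

Define

$$G=g^T(A-zI)^{-1}g,\qquad W=g^TA(A-zI)^{-1}v,\qquad V=v^TA(A-zI)^{-1}v.$$

The following invariant is modelled on those of the Neumann system and its discretization [14, 18].

**Lemma 5.1** *For $0<\omega\le1$, the map $\Phi_\omega$, where defined, preserves $c^\omega$ and the rational function*

$$\Delta_\omega(z)=(W+\omega/2)^2-zGV.$$

*On the set $\{c^\omega\le0\}$ we have $\|g\|^2\|v\|^2\le\kappa$, so this set is compact.*

*Proof* Let $t=1/(v^TAv)$ and $\zeta=\omega/\|g'\|^2$. The update of $g$ replaces $G,W$ by $\widehat G,\widehat W$, where

$$\widehat G=G+2\omega t(W+\tfrac\omega2)+\omega^2t^2zV,\qquad\widehat W-\tfrac\omega2=W+\tfrac\omega2+\omega tzV.$$

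The update of $v$ then gives

$$V'=V-2\zeta(\widehat W-\tfrac\omega2)+\zeta^2z\widehat G,\qquad W'+\tfrac\omega2=\widehat W-\tfrac\omega2-\zeta z\widehat G.$$

The old and new values of $\Delta_\omega$ therefore both equal $(\widehat W-\omega/2)^2-z\widehat GV$. At infinity, $\Delta_\omega=\omega^2/4-c^\omega/z+O(z^{-2})$, so $c^\omega$ is preserved as well.

Finally, if $c^\omega\le0$, then $D=\|g\|^2v^TAv$ satisfies $D\le|g^TAv|\le\sqrt{\kappa D}$. Hence $\|g\|^2\|v\|^2\le D\le\kappa$. □

The next proof combines two ideas from control theory: the maximal rank argument for accessibility (see [7]) and the use of an invariant volume to reverse time [12]. It relies on two standard theorems.

- *Chow–Rashevskii* (see [1]). If a family of smooth vector fields and their iterated brackets span the tangent space at a point, then short forward and backward flows of these fields reach a whole neighbourhood of that point.
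- *Nagumo–Brezis* [2]. If, at each point of a closed set, a smooth vector field is the velocity of a curve lying in the set, then the local flow of the field preserves the set.

**Lemma 5.2** *Let $n\ge3$ and let the $\lambda_i$ be distinct. Fix $\bar\omega\in(1-\sigma,1)$ and put*

$$\Omega=\{-(1-\bar\omega)^2/5<c^{\bar\omega}<0\}.$$

*Let $\xi\in\Omega$ have $(g_i,v_i)\ne(0,0)$ in every coordinate $i$. Then every nonempty open subset of $\Omega$, after a suitable change of signs of the coordinates, can be reached from $\xi$ by finitely many admissible steps.*

*Proof* The step $\Phi_{\bar\omega}$ is admissible on $\Omega$ and preserves $\Omega$. Let $\Omega^\circ$ be the part of $\Omega$ on which no coordinate of $v$ vanishes.

*(a) Brackets.* Differentiating the composition of the two flows gives

$$Y_\omega:=(D\Phi_\omega)^{-1}\partial_\omega\Phi_\omega=X_{\frac12\log b^\omega}.$$

Here $b^\omega=f_1+2\omega f_2+\omega^2f_3$, with

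$$f_1=\|g\|^2v^TAv,\qquad f_2=g^TAv,\qquad f_3=\frac{\|Av\|^2}{v^TAv}.$$

Thus the fields $Y_\omega$, for any three values of $\omega$, generate the same module as $X_{f_1},X_{f_2},X_{f_3}$.

Let $\pi$ be the probability distribution with mass $\pi_i=\lambda_iv_i^2/(v^TAv)$ at $\lambda_i$. Its mean is $f_3$, and the flow of $X_{f_2}$ sends $v$ to $e^{-sA}v$. Repeated Poisson brackets of $f_2$ with $f_3$ therefore give nonzero multiples of the cumulants $K_1(v),\dots,K_{n-1}(v)$ of $\pi$. These cumulants are coordinates on the open simplex, since the first $n-1$ moments are. On $\Omega^\circ$ their gradients consequently form a basis of $v^\perp$.

One more bracket with $f_1$ gives multiples of $(v^TAv)\,g^T\nabla K_j(v)$. For fixed $v$, these functions are affine coordinates on the hyperplane $g^Tv=-1$. We have found $2n-2$ functions with independent differentials. Hence the fields $Y_\omega$, with $\omega$ in any open interval, and their brackets span the tangent space at every point of $\Omega^\circ$.

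*(b) The reachable set has interior.* Consider admissible sequences $(\omega_1,\dots,\omega_k)$ that start at $\xi$ and end in $\Omega$. For each $k$ they form an open set. Among all these sequences, choose one at which the derivative of the endpoint map has the largest rank, say $p$.

Appending a step with $\omega$ near $\bar\omega$ does not lower this rank. The condition $(g_i,v_i)\neq(0,0)$ is preserved by every step, and it implies that $\|g'\|^2v_i'$ is a nonzero polynomial in $\omega$. We may therefore assume that the endpoint lies in $\Omega^\circ$.

By the constant rank theorem, nearby endpoints form a $p$-dimensional submanifold $\Sigma$. By maximality of $p$, the field $Y_\omega$ is tangent to $\Sigma$ for all $\omega$ near $\bar\omega$. Part (a) gives $p=2n-2$. Thus the interior $\mathcal O$ of the reachable set meets $\Omega^\circ$.

*(c) The set $\overline{\mathcal O}\cap\Omega^\circ$ is open.* Let $\chi$ be a point of this set, and choose

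$$-(1-\bar\omega)^2/5<l_1<c^{\bar\omega}(\chi)<l_2<0.$$

For $\omega$ in a small open interval about $\bar\omega$, the set $\Omega_\omega=\{l_1<c^\omega<l_2\}$ contains a fixed neighbourhood $\mathcal N$ of $\chi$, and $\Phi_\omega$ is admissible on $\Omega_\omega$. By Lemma 5.1, $\Omega_\omega$ is invariant under $\Phi_\omega$ and has finite volume.

The map $\Phi_\omega$ sends the open set $\mathcal O\cap\Omega_\omega$ onto a subset of itself with the same volume, hence onto a dense subset. So $\overline{\mathcal O}\cap\Omega_\omega$ is invariant under both $\Phi_\omega$ and $\Phi_\omega^{-1}$. For $\chi'\in\overline{\mathcal O}\cap\mathcal N$ and small $|s|$, the curve $\Phi_\omega^{-1}\Phi_{\omega+s}(\chi')$ then lies in $\overline{\mathcal O}$, and its velocity at $s=0$ is $Y_\omega(\chi')$. By (a) and the two theorems quoted above, $\overline{\mathcal O}$ contains a neighbourhood of $\chi$.

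*(d) Connectedness.* Normalize $v^TAv=1$ and restrict $v$ to one open orthant, so that $v$ is determined by $\pi$. Then

$$c^{\bar\omega}=\|g+\bar\omega Av/2\|^2-\bar\omega^2\|Av\|^2/4.$$

For fixed $v$, the section of $\Omega$ is empty, a ball or a spherical shell in an affine space of dimension $n-1\ge2$. It is nonempty exactly when

$$\Big(\sum_i\pi_i\lambda_i\Big)\Big(\sum_i\pi_i/\lambda_i\Big)>(2/\bar\omega-1)^2,$$

and this condition defines a convex set of $\pi$. The projection to $\pi$ is an open map with connected image and connected fibres. So the part of $\Omega$ over each orthant is connected.

By (b) and (c), $\overline{\mathcal O}$ contains one of these parts. Sign changes of the coordinates permute the parts transitively, and the lemma follows. □

The slow region surrounds a state of the same type as in the examples of [3, 10]. Put $A_\epsilon=\operatorname{diag}(1,1+\epsilon,\kappa-\epsilon,\kappa)$, and let $\xi_*$ be the state

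$$g=(1,0,1,0)^T,\qquad v=\frac1{4(\kappa+1)}\Big(-3\kappa-1,\ \sqrt\kappa(\kappa-1),\ -\kappa-3,\ \frac{\kappa-1}{\sqrt\kappa}\Big)^T.$$

**Lemma 5.3** *Let $\kappa>1$ and $1<\tau_0<\tau_*$. There is a neighbourhood $\mathcal U$ of $\xi_*$ with the following property for all sufficiently small $\epsilon$. If $A=A_\epsilon$, and PKT takes exact steps from a state in $\mathcal U$ with $c\le0$, then it never restarts and $u_k>\tau_0$ at every step.*

*Proof* First let $A=A_0$, and put

$$\mu=\frac{\kappa+1}2,\qquad M(z)=\frac12\Big(\frac1{1-z}+\frac1{\kappa-z}\Big),\qquad D_*=\frac{\kappa^2+6\kappa+1}{4(\kappa+1)}.$$

At $\xi_*$, direct calculation gives $c=0$, $GV=D_*M^2$ and $W+\frac12=-\frac12(z+\kappa/\mu)M$. Hence

$$\Delta_1(z)=\tfrac14M(z)^2\big[(z-1)(z-\kappa)-\kappa+\kappa^2/\mu^2\big]. \tag{24}$$

The bracket is negative on $[1,\kappa]$, because $\kappa<\mu^2$.

We claim that every state with the invariant (24) has $u=\tau_*$. The double poles of (24) force both $g$ and $v$ to have nonzero components in both eigenspaces. So each of $G$ and $V$ has a zero in $(1,\kappa)$. At such a zero $\Delta_1\ge0$, which by (24) is possible only at $z=\mu$. Thus

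$$G=\|g\|^2M,\qquad V=(v^TAv)M,\qquad W(\mu)=-\tfrac12.$$

Since $(1-z)(\kappa-z)W$ is affine in $z$ and $W(0)=-1$, the function $W$ is the same as at $\xi_*$. Then (24) gives $\|g\|^2v^TAv=D_*$. Therefore $u=G(0)\,v^TAv=D_*M(0)=\tau_*$, as claimed.

Suppose the lemma fails. Then there are $\epsilon_j\to0$ and states $\xi_j\to\xi_*$ with $c\le0$ whose exact runs reach a state with $u\le\tau_0$ or $|r|\ge1/5$. Let $\chi_j$ be the first such state. Before it is reached, $u>1$ excludes termination. By induction and Lemma 5.1, each of these earlier steps has $r=c/b\le0$, equals $\Phi_1$, and preserves $c$ and $\Delta_1$.

By the bound in Lemma 5.1, a subsequence of $\chi_j$ converges, and its limit has the invariant (24) for $A_0$. Along this subsequence $u\to\tau_*$ and $c\to0$. Since $b\ge u-1$ by (14), also $r\to0$. This contradicts the choice of $\chi_j$. □

**Theorem 5.1** *Let Assumption 3.2 hold, let $\kappa>1$, and let $1<\tau_0<\tau_*$. There is a diagonal $4\times4$ matrix $A$ with condition number $\kappa$ such that, from every $x_0$ with no zero component, PKT has an infinite run on $\frac12x^TAx$ with the following properties:*

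1. *$-\sigma<\eta_k\le0$ for all $k$, and $\eta_k=0$ for all large $k$;*
2. *the restart test is never met;*
3. *$f(x_{k+1})\ge(1-1/\tau_0)f(x_k)$ for all large $k$.*

*Consequently,*

$$\tau_*\le\tau(\kappa,[-\sigma,0])\le\tau(\kappa,[-\sigma,\sigma])\le\tau_*+C\sigma\kappa.$$

*Proof* Take $\mathcal U$ as in Lemma 5.3, open and connected. For $A_0$ and the vector $v$ of $\xi_*$, the function $c$ is strictly convex on the hyperplane $g^Tv=-1$ and vanishes at $\xi_*$. Since $v$ is not an eigenvector, the calculation in part (d) of Lemma 5.2 shows that its minimum is negative. So $c$ takes both signs on $\mathcal U$.

Fix $A=A_\epsilon$ with $\epsilon>0$ so small that this remains true, the eigenvalues are distinct, and Lemma 5.3 applies. For $\bar\omega$ close to $1$, the function $c^{\bar\omega}$ also takes both signs on $\mathcal U$. Hence $\mathcal U\cap\Omega\ne\emptyset$.

Take a first step with $\eta_0=\eta<0$ close to zero. Since $g_0$ is not an eigenvector, $b_0$ stays away from zero as $\eta\to0$. By (14), $r_0=-\eta D_0/b_0$ is small and positive, so $\theta_0=1-r_0$. Formula (15) becomes

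$$c_1=\eta\Big[\frac{\theta_0^2(1-2\theta_0)}{\omega_0}\,b_0+s_0\theta_0a_1\Big].$$

As $\eta\to0$, the bracket tends to the value of $a_1-b_0$ for the exact step. By (15), that value is $D_1>0$. Hence $c_1$ is negative and tends to zero.

At the state $(g_1,v_1)$, the function $\omega\mapsto c^\omega=c_1+(\omega-1)(c_1-D_1)$ is decreasing. Its zero is less than $1$ and tends to $1$ as $\eta\to0$. Choose $\bar\omega$ slightly above this zero. For small $|\eta|$ we then have $\bar\omega\in(1-\sigma,1)$, $(g_1,v_1)\in\Omega$ and $\mathcal U\cap\Omega\neq\emptyset$. Since $\theta_0\ne0$, the first step acts invertibly on each coordinate pair of $(g,v)$, so none of these pairs vanishes.

By Lemma 5.2, finitely many admissible steps lead into $\mathcal U\cap\Omega$, up to signs of coordinates. There $c^{\bar\omega}<0$, so $g^TAv<0$ and $c=c^{\bar\omega}+(1-\bar\omega)g^TAv<0$. From that point on, take exact steps. Lemma 5.3 and (13) give properties 1–3.

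Letting $\tau_0\to\tau_*$ and using Theorem 3.1 proves the last assertion. □

## 6 Conclusion

On strictly convex quadratics with $0<\sigma\le1/10$, the side on which the line search errs determines the worst-case rate of the PKT method. Without undershooting, the number of iterations per digit has exact order $\sqrt\kappa+\sigma^{1/3}\kappa$, and the cube root is attained through restarts that the errors themselves trigger. With undershooting, no positive tolerance $\sigma$ preserves acceleration, and the limiting worst-case factor is $(\kappa-1)^2/(\kappa^2+6\kappa+1)$. The denominator $\|g_{k-1}\|^2+|g_k^Td_{k-1}|$ removes this difference.

These are worst-case results over the steps that the strong Wolfe conditions allow, and a particular line search code need not produce the bad steps. The absolute constants have not been optimized, and Theorem 5.1 does not bound the number of undershoots used to reach the slow region.
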